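# On the Period of Graph Matching Iterations: Exact Rounding or Factorial Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many graph matching solvers repeatedly multiply the current matching by a symmetric affinity matrix and round the result to a permutation. With the Hungarian method and no ties, the solution chain is known to end in a cycle of length at most two. We ask which other rounding rules share this property, and how badly it can fail. For rules that ignore the units of the scores and accept conflict-free row maxima, there are only two cases. Either the rule is optimal on every tie-free input, or some symmetric affinity matrix gives it a cycle through $(n-O(\sqrt n))!$ of the $n!$ matchings. One suboptimal output suffices for the second case. For greedy rounding, such cycles occur with integer affinities of size $O(n)$. We also show that the Hungarian iteration itself can take $(n-O(\sqrt n))!$ steps from the flat start. All three lower bounds are optimal up to a factor $e^{O(\sqrt n\log n)}$.

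## 1 Introduction and Problem Formulation

Graph matching seeks a correspondence between the nodes of two graphs that preserves their pairwise relations. For graphs with $n$ nodes, let $\mathcal P$ be the set of $n\times n$ permutation matrices. We identify $n\times n$ arrays with vectors in $\mathbb R^{n^2}$, call their coordinates *entries*, and write $\mathbf 1$ for the all-ones vector. An *affinity matrix* is a symmetric $n^2\times n^2$ matrix $M$ with elements in $[0,1]$. The usual formulation is

$$\max\; x^TMx\qquad \text{s.t.}\quad x\in\mathcal P. \tag{1}$$

This problem is NP-hard. A basic heuristic is the iteration

$$x_{k+1}=R(Mx_k), \tag{2}$$

where $R:\mathbb R^{n^2}\to\mathcal P$ is a *rounding rule*.

Tian et al. [1] study (2) under the name Gradient Assignment (GA), with $R$ the Hungarian method $H_d(c)=\arg\max_{p\in\mathcal P}p^Tc$. They prove that, without ties, the chain ends in a fixed point or a two-cycle, and in a fixed point if $M$ is positive definite. Their Constrained Gradient Assignment (CGA) therefore waits for a two-cycle and then adds $\lambda I$ to $M$.

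In practice $H_d$ is often replaced by a cheaper rule, most commonly the greedy one [2–4]. One might expect a nearly optimal rule to have only short cycles. We show that period two characterizes the Hungarian method within a broad class of rules, and that every other rule in the class has cycles of nearly the greatest possible length.

## 2 Algorithm and Theories

A score $c\in\mathbb R^{n^2}$ is *tie-free* if the $n!$ numbers $p^Tc$, $p\in\mathcal P$, are distinct. The first assumption is the one used in [1].

**Assumption 1** (on $M$). *$Mp$ is tie-free for every $p\in\mathcal P$.*

We say that $c$ *forces* $p\in\mathcal P$ if, in every row of $c$, the entry selected by $p$ is strictly the largest. Each node then has a different favorite partner, so there is no conflict to resolve.

**Assumption 2** (on $R$). *(a) $R(\alpha c+\beta\mathbf 1)=R(c)$ for all $\alpha>0$ and $\beta\in\mathbb R$. (b) If $c$ forces $p$, then $R(c)=p$.*

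Assumption 2 holds for $H_d$, with ties broken by index. It holds for the *greedy rule*, which repeatedly takes the largest remaining entry and deletes its row and column. It also holds for row-by-row greedy assignment, and for either greedy rule followed by improving exchanges in a fixed order.

We call $R$ *exact* if $R(c)=H_d(c)$ for every tie-free $c$. Alg. 1 combines (2) with the two tests used in [1].

**Algorithm 1.** Gradient Assignment with rounding rule $R$

```
Input: M, and x_0 (a permutation or a positive flat vector)
for k = 0, 1, 2, ...
    x_{k+1} = R(M x_k)
    if x_{k+1} = x_k, or k ≥ 1 and x_{k+1} = x_{k-1}: stop
```

Our first result is a converse to both discrete convergence statements of [1].

**Theorem 1.** *Let $n\ge3$ and let $R$ satisfy Assumption 2. With $M$ ranging over the affinity matrices that satisfy Assumption 1, the following are equivalent:*

1. *$R$ is exact;*
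2. *for every $M$, all cycles of (2) have length at most two;*
3. *for no $M$ does (2) have a cycle of length three;*
4. *for every positive definite $M$, all cycles of (2) are fixed points.*

*Proof:* Suppose $R$ is exact. We recall the argument of [1]. By symmetry,
$$x_{k+1}^TMx_k-x_k^TMx_{k-1}=(x_{k+1}-x_{k-1})^TMx_k\ge0,$$
with equality only if $x_{k+1}=x_{k-1}$. This gives statements 2 and 3. A two-cycle $p\ne q$ has $(p-q)^TM(p-q)<0$, which gives statement 4.

Now suppose that $c$ is tie-free and $p=R(c)$ differs from $q=H_d(c)$. Let $r$ be any third permutation. Three distinct 0/1 vectors are never collinear, and these lie in a hyperplane missing the origin. Thus $X=[p,q,r]$ has full column rank. Put
$$Y=[\,q+\beta_1\mathbf 1,\; r+\beta_2\mathbf 1,\;\alpha c\,],\qquad \alpha=\frac{2n-q^Tr-p^Tr}{(q-p)^Tc}>0 .$$
The matrix $X^TY$ is symmetric exactly when
$$\alpha p^Tc=q^Tr+n\beta_1,\qquad n+n\beta_1=p^Tr+n\beta_2,\qquad n+n\beta_2=\alpha q^Tc .$$
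The first two equations determine $\beta_1,\beta_2$, and the third follows from the choice of $\alpha$. With $X^+=(X^TX)^{-1}X^T$, the symmetric matrix
$$M=YX^++(YX^+)^T-(X^+)^T(X^TY)X^+ \tag{3}$$
satisfies $MX=Y$. Hence $p\to q\to r\to p$ is a cycle.

For statement 4, take $X=[p,q]$ and $Y=[q,\alpha c+\beta\mathbf 1]$, with $\beta$ chosen to make $X^TY$ symmetric. For large $\alpha$, the quadratic form $X^TY$ is positive on $(1,-1)$. Adding a large multiple of $\mathbf 1$ to both columns of $Y$ then makes $X^TY$ positive definite. The matrix
$$M=Y(X^TY)^{-1}Y^T+I-XX^+$$
is positive definite and satisfies $MX=Y$, so $p\to q\to p$ is a cycle.

In both cases, Lemma 1 in the appendix turns $M$ into an affinity matrix satisfying Assumption 1. □

The main result says that the failure extends far beyond period three. Put
$$L(n)=\big(n-\lceil C_0\sqrt n\,\rceil\big)!\;=\;n!\,e^{-O(\sqrt n\log n)},$$
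where $C_0$ is an absolute constant fixed in the appendix. From here on, $n$ exceeds an absolute constant.

**Theorem 2.** *If $R$ satisfies Assumption 2 and is not exact, then (2) has a cycle of length at least $L(n)$ for some affinity matrix satisfying Assumption 1.*

Thus the worst-case period of such a rule is either at most $2$ or at least $L(n)$. The second case includes rules that agree with $H_d$ except on one tie-free score and its changes of units, however small the loss on that score.

Exact rounding removes long cycles, but the transient can be just as long.

**Theorem 3.** *There is an affinity matrix satisfying Assumption 1 such that, from the flat start, the iterates $x_1,\dots,x_{L(n)}$ are distinct for every rule satisfying Assumption 2, including $H_d$.*

CGA coincides with GA until one of the tests in Alg. 1 succeeds. This gives the following.

**Corollary 1.** *Without an iteration cap, CGA can call the Hungarian method $L(n)$ times before it stops or changes $M$. If $H_d$ is replaced by an inexact rule satisfying Assumption 2, then for some affinity matrix and initial permutation it never does either.*

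The matrices in Theorems 2 and 3 use many numerical scales. For Theorem 3 this is necessary, because with integer elements in $[0,W]$ the score $x_{k+1}^TMx_k$ can increase at most $n^2W$ times. Greedy rounding has no such protection.

**Theorem 4.** *There is a symmetric matrix with integer elements in $[0,O(n)]$ on which (2) with the greedy rule has a cycle of length at least $L(n)$. The cycle persists if each element is perturbed by less than $1/(2n)$.*

Theorems 2–4 are proved in the appendix. We write a program with $O(m)$ swap instructions that enumerates the orderings of $m$ symbols. We then simulate it by forced steps of (2), using only $O(\sqrt m)$ extra nodes. Every rule satisfying Assumption 2 must follow this chain, and one rounding error suffices to join its end to its beginning.

## 3 Related Work

Graduated assignment is due to Gold and Rangarajan [5], and Rangarajan, Yuille and Mjolsness [6] give Lyapunov functions for it. Our starting point is the discrete analysis of Tian et al. [1]. Sokol et al. [7] study alternating Hungarian steps for the bilinear assignment problem. Greedy rounding is used in spectral matching [2] and seeded matching [3]. Araya, Braun and Tyagi [4] iterate it as in (2) and prove recovery for correlated random graphs from a good seed. Their diagonal dominance condition is our notion of forcing.

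The period-two phenomenon goes back to Goles and Olivos [8] for symmetric threshold networks. Poljak and Sůra [9] treat several states per node, and Poljak and Turzík [10] derive it from convexity. These are sufficient conditions. The three-cycle computation in Theorem 1 is a form of the cyclic monotonicity inequality of Rockafellar [11]. We know of no earlier converse for rounding rules, or of a gap such as that in Theorem 2.

Goles and Martínez [12] construct transients of length $2^{k/3}$ in symmetric networks of $k$ binary neurons. Encoding a neuron as a $2\times2$ block gives exponential transients for GA, but that encoding has only $2^{n/2}$ states. Pak [13] constructs monotone edge paths of length $\Omega(n!)$ on the Birkhoff polytope. His objective is linear, so one Hungarian step reaches its optimum. Theorem 3 reaches the factorial scale even though every step optimizes over the whole polytope.

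Two ideas in our construction have precedents. Orponen [14] drives a computation in a symmetric network with a counter of geometrically decreasing weights. Cohen et al. [15] obtain long steepest ascents by encoding the rules of a counter in the objective. Our counter must run through permutations, and every intermediate state must itself be a conflict-free matching.

## 4 Example and Discussion

**A Greedy Three-Cycle:** Let $n=3$. Writing a permutation as its list of images, take $p=(1,2,3)$, $q=(2,1,3)$, $r=(2,3,1)$ and
$$c=\begin{pmatrix}9&8&0\\7&1&2\\3&4&6\end{pmatrix}.$$
The greedy rule returns $p$, with score $16$, whereas $q$ scores $21$. Prescribe
$$M_3p=q+5\cdot\mathbf 1,\qquad M_3q=r+6\cdot\mathbf 1,\qquad M_3r=c. \tag{4}$$
The symmetry conditions for the pairs $(p,q)$, $(q,r)$, $(r,p)$ hold, with common values $18$, $21$, $16$. So (3) gives a rational symmetric $M_3$ with the greedy cycle $p\to q\to r\to p$. The cycle survives any change of less than $1/2$ in each entry of the three scores. It serves as a clock in the proof of Theorem 4.

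**Stopping Tests:** With an inexact rule, comparing $x_{k+1}$ with a fixed number of recent iterates does not guarantee termination for all $n$. By Theorem 4, neither bounded precision nor a small tie-breaking perturbation repairs this. A test that does terminate for every rule is to stop when $x_{k+1}^TMx_k$ fails to increase.

**Scope:** These are worst-case results for general symmetric affinities, as in the convergence analysis of [1]. Our long chains use indefinite matrices and interactions between entries of the same row. We do not know whether comparable lengths occur for positive definite matrices, or for Kronecker products of two adjacency matrices.

**Conclusion:** Under Assumptions 1 and 2, the two-cycle property of gradient assignment is equivalent to exact rounding. Every other rule has cycles of length $(n!)^{1-o(1)}$, and exact rounding has transients of that length.

## References

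1. Tian, Y., Yan, J., Zhang, H., Zhang, Y., Yang, X., Zha, H.: On the convergence of graph matching: graduated assignment revisited. In: ECCV, LNCS 7574, pp. 821–835 (2012)
2. Leordeanu, M., Hebert, M.: A spectral technique for correspondence problems using pairwise constraints. In: ICCV (2005)
3. Lubars, J., Srikant, R.: Correcting the output of approximate graph matching algorithms. In: INFOCOM (2018)
4. Araya, E., Braun, G., Tyagi, H.: Seeded graph matching for the correlated Gaussian Wigner model via the projected power method. arXiv:2204.04099
5. Gold, S., Rangarajan, A.: A graduated assignment algorithm for graph matching. PAMI (1996)
6. Rangarajan, A., Yuille, A., Mjolsness, E.: Convergence properties of the softassign quadratic assignment algorithm. Neural Computation (1999)
7. Sokol, V., Ćustić, A., Punnen, A.P., Bhattacharya, B.: Bilinear assignment problem: large neighborhoods and experimental analysis of algorithms. arXiv:1707.07057
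8. Goles, E., Olivos, J.: Periodic behaviour of generalized threshold functions. Discrete Mathematics 30 (1980)
9. Poljak, S., Sůra, M.: On periodical behaviour in societies with symmetric influences. Combinatorica 3 (1983)
10. Poljak, S., Turzík, D.: On an application of convexity to discrete systems. Discrete Applied Mathematics 13 (1986)
11. Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pacific J. Math. 17 (1966)
12. Goles, E., Martínez, S.: Exponential transient classes of symmetric neural networks for synchronous and sequential updating. Complex Systems 3, 589–597 (1989)
13. Pak, I.: Four questions on Birkhoff polytope. Annals of Combinatorics 4 (2000)
14. Orponen, P.: The computational power of discrete Hopfield nets with hidden units. Neural Computation 8 (1996)
15. Cohen, D.A., Cooper, M.C., Kaznatcheev, A., Wallace, M.: Steepest ascent can be exponential in bounded treewidth problems. Operations Research Letters 48 (2020)

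## Appendix: Proof Details of Theorems 2–4

We first show that it is enough to construct real symmetric matrices. A step $y\to R(My)$ is *forced* if $My$ forces its result.

**Lemma 1.** *Let $M$ be symmetric and let $R$ satisfy Assumption 2. Consider finitely many steps, all forced except possibly the step from one $r\in\mathcal P$, for which $Mr$ is tie-free. Then some affinity matrix satisfying Assumption 1 has the same steps, and the forced steps remain forced. It can be taken positive definite if $M$ is.*

*Proof:* Consider symmetric perturbations $E$ with $Er=0$. Let $y\in\mathcal P\setminus\{r\}$, and let $v$ be a difference of two distinct permutations. Their projections $\bar y,\bar v$ orthogonal to $r$ are nonzero. The perturbation $E=\bar v\bar y^T+\bar y\bar v^T$ has $Er=0$ and $v^TEy>0$.

Hence each of the finitely many equations $v^T(M+E)y=0$ defines a proper affine subspace of the perturbations. A small $E$ outside these subspaces gives Assumption 1, and preserves forcing and positive definiteness. If there is no exceptional $r$, omit the constraint and the projections. Finally, add a large multiple of $\mathbf 1\mathbf 1^T$ and rescale. □

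### A program that enumerates permutations

A *memory* $w$ places the symbols $1,\dots,\ell$ in the cells $1,\dots,\ell$, with $w_a$ in cell $a$. A *program* is a finite directed graph without loops. Each edge, or *instruction*, $e$ specifies two distinct cells and a *guard*
$$\theta_e(w)=\sum_a\theta_e(w_a,a)$$
with integer coefficients. The comparison $w_a-w_b$, the constant $1$, and the $\pm1$-valued test "cell $a$ holds symbol $x$" are all guards.

At each step of a *run*, one instruction leaving the current vertex has a positive guard and all the others have negative guards. That instruction swaps the contents of its two cells, and control passes to its head. A run is *ranked* if there are weights $\kappa_a\ge0$ and numbers $\psi(v)$ such that
$$\sum_a\kappa_aw_a+\psi(v) \tag{5}$$
increases by at least $1$ at every step, where $v$ is the current vertex.

**Lemma 2.** *For each $m\ge1$ there is a program with $\ell=m+4$ cells and $O(m)$ instructions that has a finite ranked run through at least $m!$ memories. The last instruction of the run is executed only once.*

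*Proof:* The symbols $\bot=1$ and $\top=m+2$ are *markers*, and $2,\dots,m+1$ are *ordinary*. Cells $1,\dots,m+1$ form the *tape*, which holds the ordinary symbols and one marker. A spare cell holds the other marker. The last two cells hold the last two symbols, and an *idle* instruction swaps these two.

Write the tape as $Q\,\sigma\,S$, where $\sigma$ is the marker and $Q=w_1\cdots w_j$. At the start of each round, $Q$ will be a cyclic shift of an increasing list. It is therefore sorted exactly when $j\le1$ or $w_1<w_j$. The operation $\mathrm{rot}(k)$ replaces $w_1\cdots w_k$ by $w_2\cdots w_kw_1$, through the swaps $(1,k),(1,k-1),\dots,(1,2)$.

**Algorithm 2.** One round of the counter (the first applicable line is executed)

```
marker ⊥:  (a) Q unsorted:            rot(j)
           (b) j ≥ 1:                 rot(j+1)
           (c) otherwise:             swap the two markers
marker ⊤:  (h) j = m:                 halt
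           (d) j ≥ 1, w_j > w_{j+2}:  swap cells j, j+2; swap the markers
           (e) Q unsorted:            rot(j)
           (f) otherwise:             swap cells j+1, j+2; rot(j+1)
```

*Length of the run.* For a sorted list $Q$, let $Q^*$ be $Q$ with its least symbol moved to the end. The empty list is left unchanged. We claim that from $Q\bot S$ the counter reaches $Q^*\top S$, passing through $\bot S'S$ for every ordering $S'$ of $Q$.

For empty $Q$ this is line (c). Otherwise let $Q$ be $x_1<\dots<x_j$, and let $Q_i$ be $Q$ without $x_i$. Line (b) gives $Q_1\bot x_1S$. By induction, $Q_i\bot x_iS$ leads to $Q_i^*\top x_iS$, through all orderings of $Q_i$. Line (e) then brings the symbols of $Q_i$ next to the marker in increasing order.

- If $i<j$, this continues until $x_{i+1}$ is next to the marker. Line (d) exchanges it with $x_i$, leaving a cyclic shift of $Q_{i+1}$. Repeating line (a) gives $Q_{i+1}\bot x_{i+1}S$.
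- If $i=j$, it continues until $Q_j$ is sorted. Line (f) then gives $Q^*\top S$.

This proves the claim. Started from the sorted ordinary symbols followed by $\bot$, the counter visits at least $m!$ tapes and halts.

*The instructions.* Every round starts at a hub vertex. One idle instruction for each pair $(\sigma,j)$ tests whether cell $j+1$ holds $\sigma$. At most two further comparisons, also idle, select the line. These instructions form a tree of depth at most $3$ with $O(m)$ edges. Line (h) is one more idle edge of the tree, leading to a terminal vertex.

In every other line, the first swap increases the symbol in some tape cell $k$, and its other cell is either lower on the tape or the spare cell. Here $k=j$ in (a) and (e), $k=j+1$ in (b) and (c), and $k=j+2$ in (d) and (f). This swap leads to a vertex $\rho_{k-1}$, or to a vertex $\tau_{k-1}$ in line (d). These vertices are shared by all lines:

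- for $k\ge2$, the vertex $\rho_k$ swaps cells $1,k$ and leads to $\rho_{k-1}$;
- the vertices $\rho_0,\rho_1$ return to the hub by idle instructions;
- the vertex $\tau_k$ swaps cell $k$ with the spare cell and returns to the hub.

There are $O(m)$ instructions in total.

*The ranking.* Let $K=2\ell+5$. Put $\kappa_a=K^a$ on the tape and $\kappa_a=0$ elsewhere. On the tree let $\psi$ be the depth, and put $\psi(\rho_k)=\psi(\tau_k)=-2\ell K^k$.

A tree edge increases (5) by $1$. The first swap of a line increases it by at least
$$K^k-K^{k-1}-2\ell K^{k-1}-3=4K^{k-1}-3\ge1 .$$
An instruction leaving $\rho_k$ or $\tau_k$ loses at most $(\ell-1)K^k$ in the sum and gains at least $\ell K^k$ in $\psi$. □

### Simulation by forced steps

**Lemma 3.** *There are a symmetric $M$ and distinct $p_0,\dots,p_T\in\mathcal P$, with $T\ge L(n)$, such that $Mp_k$ forces $p_{k+1}$ for all $k<T$. Moreover, in some row $i^*$, each of $p_{T-1}$ and $p_T$ uses an entry that no other $p_k$ uses, and at least three entries are used by no $p_k$.*

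*Proof:* Take the program of Lemma 2, and let $h$ be the ceiling of the square root of its number of instructions. Choose $C_0$ so that $m=n-\lceil C_0\sqrt n\rceil$ gives $\ell+1+12h\le n-3$.

*Step 1: the permutations.* Rows and columns $0,\dots,\ell$ form the *memory block*. Row $x\ge1$ represents symbol $x$, and column $a\ge1$ represents cell $a$. Row $0$ is a *blank*, written $\square$, and column $0$ is a buffer.

Each instruction takes six phases. If it swaps cells $a,b$ holding $x,y$, then columns $0,a,b$ are occupied as follows.

| phase | 1, 2 | 3 | 4 | 5, 6 |
|---|---|---|---|---|
| columns $(0,a,b)$ | $(\square,x,y)$ | $(x,\square,y)$ | $(x,y,\square)$ | $(\square,y,x)$ |

Divide $12h$ further indices into two families of $h$ groups, each group a copy of $\mathbb Z_6$. Give each instruction $e$ its own pair $(I,I')$ of groups, one from each family. The *control state* $s=(e,t)$, $1\le t\le6$, consists of twelve entries: row $i$ of $I$ is matched to column $i+t$ of $I'$, and row $i$ of $I'$ to column $i+t$ of $I$. Let $u_s$ be the indicator vector of these entries. Distinct control states have disjoint supports.

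Every other row outside the memory block uses its diagonal entry, called its *rest entry*. Entries that are not memory, control or rest entries are *forbidden*.

The run now defines $p_0,\dots,p_T$, starting in phase 1 of its first instruction. These permutations are distinct, since each determines its instruction, its phase and the memory before that instruction, and (5) increases strictly. Any row in a group of the last instruction can serve as $i^*$, because it never uses a memory column.

*Step 2: interactions with the memory.* Let $G=O(\ell)$ be an integer bound on $|3\theta_e(w)|$ over all $e,w$, and put $\Lambda=(G+33)/4$. Multiply $\kappa$ and $\psi$ by $\Lambda$. For an instruction $e$ from $v$ to $v'$, define
$$\delta_e=\psi(v)-\psi(v')+\Lambda .$$
Whenever $e$ is executed, the change $\delta=(\kappa_b-\kappa_a)(x-y)$ in the weighted sum satisfies
$$\delta\ge\delta_e. \tag{6}$$
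Give the buffer the weight $\kappa_0=-\ell\max_{a\ge1}\kappa_a$.

For each $s=(e,t)$ we define a vector $\gamma_s$ supported on the memory block. In the blank row, it is the indicator of the blank's next column, namely $0,a,b,0,0,0$ for $t=1,\dots,6$. For a symbol $z$ and a column $j$, put
$$\gamma_s(z,j)=\begin{cases}3\theta_e(z,j),&t=1,\ j\ne0,\\ (\kappa_a+\kappa_b-2\kappa_j)z+P_t(j),&2\le t\le5,\ j\in\{0,a,b\},\\ 0,&\text{otherwise,}\end{cases}$$
where $P_t$ is given by the following table.

| $t$ | $P_t(0)$ | $P_t(a)$ | $P_t(b)$ |
|---|---|---|---|
| 2 | $H$ | $-H-1$ | $0$ |
| 3 | $-H+1$ | $H$ | $-H-1$ |
| 4 | $-H-1$ | $-H+1$ | $H$ |
| 5 | $H$ | $0$ | $-H+1$ |

Set $P_t(j)=0$ in all other cases. Let $\Gamma$ be the maximum of $|2\kappa_jz+\gamma_s(z,j)-P_t(j)|$ over all $s,z,j$. It does not depend on $H$, and we take $H=2\Gamma+2$.

*Step 3: interactions between control states.* We link consecutive phases of an instruction. We also link $(e,6)$ to $(e',1)$ whenever $e'$ leaves the head of $e$. Each link receives two numbers.

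| $s$ | $s'$ | $D(s,s')$ | $D(s',s)$ |
|---|---|---|---|
| $(e,1)$ | $(e,2)$ | $H+3-\delta_e$ | $-G-3$ |
| $(e,2)$ | $(e,3)$ | $3-\delta_e$ | $-H-3$ |
| $(e,3)$ | $(e,4)$ | $3$ | $-3$ |
| $(e,4)$ | $(e,5)$ | $3-H$ | $\delta_e-3$ |
| $(e,5)$ | $(e,6)$ | $3$ | $H+\delta_e-3$ |
| $(e,6)$ | $(e',1)$ | $0$ | $-3$ |

The six differences $D(s,s')-D(s',s)$ add up to
$$G+33-4\delta_e=4\psi(v')-4\psi(v). \tag{7}$$
Set $\phi(e,1)=4\psi(v)$, where $v$ is the tail of $e$. By (7), $\phi$ extends to all control states so that $D(s,s')-D(s',s)=\phi(s')-\phi(s)$ on every link. Hence
$$A(s,s')=D(s,s')-\phi(s')$$
is symmetric on the links. For unlinked pairs, including $s=s'$, put $A(s,s')=-Z$ with $Z$ large.

*Step 4: the matrix.* Define a bias $f$ on the entries. It equals $24\kappa_jz$ on the memory entry $(z,j)$, $\phi(s)$ on the entries of $s$, zero on rest entries, and $-Z$ on forbidden entries. Let $B_{\xi\eta}=f_\xi+f_\eta$ when the entries $\xi,\eta$ lie in the same row, and $B_{\xi\eta}=0$ otherwise. For $p\in\mathcal P$, the vector $Bp$ equals $f$ plus a constant in each row. Let $\Pi$ be the diagonal projection onto the memory entries of the symbol rows. Put
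$$M=24H\,\Pi+B+\sum_s\big(u_s\gamma_s^T+\gamma_su_s^T\big)+\frac1{12}\sum_{s,s'}A(s,s')\,u_su_{s'}^T. \tag{8}$$

Let $p=p_k$ have control state $s=(e,t)$. Up to row constants, which do not affect forcing, $Mp$ has the values
$$\begin{array}{ll}
12\big(2Hp_{zj}+2\kappa_jz+\gamma_s(z,j)\big)&\text{at }(z,j)\text{ for a symbol }z,\\
12\gamma_s(0,j)&\text{at }(0,j),\\
A(s,s')+\phi(s')+\gamma_{s'}^Tp&\text{at each entry of }s',\\
0&\text{at rest entries},\\
-Z&\text{at forbidden entries.}
\end{array}$$
For large $Z$, no forbidden entry is a row maximum, and every control state not linked to $s$ has a negative value.

*Step 5: the memory rows.* The blank selects its next column by definition. For the symbol rows, divide the values by $12$.

A symbol in a column with $P_t=0$ has value at least $2H-\Gamma$ there and at most $H+\Gamma$ elsewhere, so it stays.

A symbol $z$ in a column with $P_t=-H\pm1$ has value $H\pm1+(\kappa_a+\kappa_b)z$ there. Its value is $H+(\kappa_a+\kappa_b)z$ in the blank's current column, and at most $\Gamma$ in all other columns. It therefore moves to the blank's column if $P_t=-H-1$, and stays if $P_t=-H+1$. These are exactly the moves of Step 1.

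*Step 6: the remaining rows.* Let $g_t$ be the sum of $(\kappa_a+\kappa_b-2\kappa_j)z$ over the two symbols $z$ that occupy columns $j\in\{0,a,b\}$ in phase $t$. Then $g_1=g_2=\delta$ and $g_5=g_6=-\delta$. The choice of $\kappa_0$ gives $g_3,g_4\ge0$.

A state $s'$ linked to $s$ has value $D(s,s')+\gamma_{s'}^Tp$. Let $w,w'$ be the memories before and after $e$. Substitution, including the blank's contribution of $0$ or $1$, gives these values.

| current phase | following linked state | preceding linked state |
|---|---|---|
| 1 | $\delta-\delta_e+2$ | $-2$ |
| 2 | $\delta-\delta_e+2$ | $3\theta_e(w)-G-2$ |
| 3 | $g_3+2$ | $g_3-2$ |
| 4 | $g_4+3$ | $g_4-1$ |
| 5 | $4$ | $\delta_e-\delta-1$ |
| 6 | $3\theta_{e'}(w')+1$ for $(e',1)$ | $\delta_e-\delta-1$ |

By (6) and the signs of the guards, the intended next state has a positive value, strictly larger than that of every other control state. Its twelve rows therefore select it. All states belonging to other instructions have negative values, so the other rows select their rest entries. Thus $Mp_k$ forces $p_{k+1}$. □

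### Closing the chain

The next identity lets us change the score of one vector while affecting the others in only one entry. We identify an entry with its unit vector.

**Lemma 4.** *Let $z$ have value $1$ at the entry $\epsilon$, let $d\in\mathbb R^{n^2}$, and put*
$$M'=M+\epsilon d^T+d\epsilon^T-(d^Tz)\,\epsilon\epsilon^T .$$
*Then $M'z=Mz+d$, and $M'y=My+(d^Ty)\epsilon$ for every $y$ that vanishes at $\epsilon$.*

*Proof:* Expand, using $\epsilon^Tz=1$ and $\epsilon^Ty=0$. □

We call this an *edit* at $z$. It preserves symmetry.

*Proof of Theorem 3:* Take the chain of Lemma 3 and an entry $\epsilon$ that it never uses. Edit at $z=\mathbf 1$ with $d=\mu(p_0-\mathbf 1)$. For large $\mu$, the score $M'\mathbf 1$ forces $p_0$. Since $d^Tp_k\le0$, the scores along the chain can only decrease, and only at $\epsilon$. All its steps remain forced. Apply Lemma 1. □

*Proof of Theorem 2:* Let $c$ be tie-free with $p=R(c)\ne q=H_d(c)$. Forcing is preserved when rows and columns are relabeled. We may thus relabel the construction of Lemma 3 so that $p$ and $q$ differ in row $i^*$ and use two of its three unused entries. Let $r$ be any permutation that uses the third.

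In the set $\mathcal S=\{p,p_0,\dots,p_T,q,r\}$, each $z\in\{p_{T-1},p_T,q,r,p\}$ now has an entry $\epsilon_z$ in row $i^*$ that no other member uses. We make four edits using these entries, choosing $\mu$ sufficiently large each time. By Lemma 4, an edit at $z$ preserves a forced step from $y\in\mathcal S\setminus\{z\}$ to $y'\in\mathcal S$ provided that
$$d^Ty\ge0\ \text{ if }y'=z,\qquad d^Ty\le0\ \text{ if }y'\ne z. \tag{9}$$

First edit at $p$ with $d=\mu(p_0-\mathbf 1)$. This forces $p\to p_0$. No step of the chain leads to $p$, and $d^Ty\le0$ for all $y\in\mathcal P$, so (9) holds.

Next edit at $z$ for $(z^-,z,z^+)=(p_{T-1},p_T,q)$, and then for $(p_T,q,r)$. In each case take
$$d=\mu(z^+-n\chi),$$
where $\chi$ is the indicator of the entries of row $i^*$ other than $\epsilon_{z^-}$ and $\epsilon_{z^+}$. This forces $z\to z^+$. We have $d^Tz^-\ge0$, and $d^Ty\le0$ for all $y\in\mathcal S\setminus\{z^-,z^+\}$. No step from $z^+$ has been prescribed yet, so (9) holds for all earlier steps.

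Finally, $q$ is the unique optimum for $c$. Choose $\beta$ so that $c'=c+\beta\mathbf 1$ satisfies $q^Tc'>0$ and $y^Tc'<0$ for every other permutation $y$. Edit at $r$ with $d=\mu c'-Mr$. For large $\mu$, condition (9) holds. The new score of $r$ is $\mu c'$, which is tie-free and is rounded to $p$ by Assumption 2(a). Therefore
$$p\to p_0\to\cdots\to p_T\to q\to r\to p$$
is a cycle of length $T+4$. Apply Lemma 1. □

*Proof of Theorem 4:* Change line (h) of Alg. 2 so that it swaps the markers and returns to the hub. Repeating line (a) then restores the initial tape. The run is now infinite, and visits each of $m!$ tapes infinitely often. It is no longer ranked, so we drive it with the three-cycle (4).

Repeat the construction of Lemma 3 with all $\kappa_j=0$ and all $\delta_e=0$. Then $\delta=g_t=0$. Replace the value $D((e,2),(e,1))=-G-3$ by $30$. The six differences in Step 3 now add up to zero, so $\phi$ exists with $\phi(e,1)=0$. Steps 5 and 6 are unchanged except in one place: in phase 2, the preceding state $(e,1)$ may have a value as large as $G+31$.

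Place a clock on three unused indices. Its nine entries have zero bias, and the other entries in its rows and columns remain forbidden. The clock will be in the states $p,q,r,p,q,r$ of (4) during phases $1,\dots,6$. Let $\epsilon$ be its entry $(2,1)$, which only $q$ uses, and put $u=\sum_eu_{(e,1)}$. Add to (8) the symmetric matrix
$$(G+33)\big(25M_3-\epsilon u^T-u\epsilon^T\big),$$
where $M_3$ acts on the clock block.

This lowers the value of every phase-1 state by $G+33$ during phases 2 and 5. In neither phase is the intended next state a phase-1 state. All rows outside the clock therefore have their intended entries as strict maxima. On the clock block, the score divided by $25(G+33)$ differs from (4) by at most $12/25<1/2$ in each entry. For large $Z$, each clock row prefers every clock column to every other column.

It follows by induction on the greedy selections that a row outside the clock always takes its intended entry, and a clock row always takes a clock column. The selections within the clock block are those of the greedy rule on that block. So the clock and the program both advance as intended, and the cycle eventually reached contains at least $m!=L(n)$ permutations.

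Each guard involves at most two cells and has coefficients of size at most $\ell$. Thus $G$, $H$, $\phi$ and all the values $\gamma_s^Tp_k$ are $O(n)$, and an integer $Z=O(n)$ suffices. The elements of the matrix are $O(n)$ and have a common denominator independent of $n$. Clear this denominator and add an integer multiple of $\mathbf 1\mathbf 1^T$ to make the elements nonnegative.

The argument uses only strict comparisons between entries of $Mp_k$, which are now integers. Changing each element of $M$ by less than $1/(2n)$ changes each such entry by less than $1/2$, so all these comparisons persist. □
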